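# Recoverable Robust Submodular Maximization with Commitment under Repeated Deletions

Claude

*Autonomous unpublished manuscript*

We study the maximization of a monotone increasing, submodular function under a cardinality constraint when an adversary deletes elements in arbitrarily many rounds. A chosen element must be kept until it is deleted, and each deleted element of the solution may be replaced by one new element. After every round, the solution is compared with an optimal solution on the remaining elements. For general submodular functions, constant factors were previously known only for a single round with few deletions.

We present a deterministic polynomial-time algorithm that maintains an approximation factor of $1-1/\sqrt3=0.422\ldots$ for any number of rounds and deletions. We prove that this is nearly optimal: no algorithm using polynomially many function evaluations, even a randomized one, has a factor above $0.432\ldots$. When vacancies may be left open and filled later, the best possible factor is exactly $\frac12$.

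Keywords: *Recoverable robust optimization, commitment, submodular maximization, minimum-norm base, query complexity.*

## 1. Introduction.

Many selections cannot be revoked. A supplier who has confirmed a reservation must honor it, although the customer may cancel. Hommelsheim et al. (2023) model this situation by *recoverable robust optimization with commitment*, in which a damaged solution may be augmented but its surviving elements must be kept.

**Definition 1.** *Throughout, $I$ is a set of $n$ elements, $1\le k\le n$, and $f\colon 2^I\to\mathbb R_{\ge0}$ is monotone increasing, submodular, and normalized ($f(\emptyset)=0$). The function is given by a value oracle. We write $f(Y|X):=f(X\cup Y)-f(X)$ and $\operatorname{opt}(J):=\max\{f(X):X\subseteq J,\ |X|\le k\}$.*

Münch et al. (2025) introduced commitment to submodular maximization. Their problem, RSMC, has a deletion parameter $w\le k$ and asks to approximate
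$$\max_{\substack{X\subseteq I\\|X|\le k}}\ \min_{\substack{Y\subseteq I\\|Y|\le w}}\ \max_{\substack{R\subseteq I\setminus(X\cup Y)\\|R|\le|X\cap Y|}}f((X\setminus Y)\cup R).\tag{1}$$
They obtain the factor $\frac13$ for $w=1$ and $0.108$ for $w$ up to order $k/\log^2k$. They ask whether a constant factor is possible for larger $w$.

In RSMC, all cancellations occur at once. If they occur over time, every replacement becomes a commitment itself, and an adversary can remove good replacements while poor ones accumulate. We call the resulting problem *multi-round* RSMC, or MRSMC.

**Definition 2.** *An instance of* MRSMC *is a triple $(I,f,k)$. In round $0$, the algorithm chooses $S_0\subseteq I_0:=I$ with $|S_0|\le k$. In round $t\ge1$, an adversary deletes an arbitrary set $D_t\subseteq I_{t-1}$, leaving $I_t:=I_{t-1}\setminus D_t$. The algorithm then chooses $R_t\subseteq I_t\setminus S_{t-1}$ with*
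$$|R_t|\le|S_{t-1}\cap D_t|,\tag{2}$$
*and its solution becomes $S_t:=(S_{t-1}\setminus D_t)\cup R_t$. In* MRSMC ***with free refills***, *condition (2) is relaxed to $|S_t|\le k$.*

The function $f$ is fixed in advance. The adversary knows $f$ and sees all previous solutions.

**Definition 3.** *An algorithm has **approximation factor** at least $\alpha$ if $\mathbb E[f(S_t)]\ge\alpha\,\mathbb E[\operatorname{opt}(I_t)]$ for every instance, adversary, and round $t$. It is a **polynomial-query algorithm** if, in each round, it evaluates $f$ on polynomially many (in $n$) subsets of $I$. It may be randomized, and its running time is not restricted.*

### 1.1. Results.

First, we give a deterministic polynomial-time algorithm for MRSMC with approximation factor at least $1-1/\sqrt3=0.4226\ldots$ (Theorem 1). Thus, the losses caused by commitment stay bounded over an unlimited number of rounds. The special case of one round answers the question of Münch et al. for every $w$ and improves both of their constants.

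Next, we show that no polynomial-query algorithm exceeds $\frac12$, even with free refills (Theorem 2). In that variant, a standard threshold rule attains $\frac12$. Hence, commitment alone lowers the classical factor $1-e^{-1}$ of Nemhauser et al. (1978) to exactly $\frac12$.

Finally, we prove that no polynomial-query algorithm for MRSMC exceeds $1-1/c^*=0.4328\ldots$, where $c^*\ln c^*=1$ (Theorem 3). This determines the best factor for MRSMC to within $0.011$. Both upper bounds use many rounds and make no claim about RSMC itself.

### 1.2. Related work.

Recoverable robustness goes back to Liebchen et al. (2009). Hommelsheim et al. (2023) show that an optimal matroid basis can be repaired optimally under commitment. Münch et al. (2025) prove the same for $M^\natural$-concave functions under a cardinality constraint. These exact repairs can be iterated. For general submodular functions, even an optimal solution may be irreparable (Münch et al. 2025, Example 1). Robustness without any repair was studied by Orlin et al. (2018) and Bogunovic et al. (2017).

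The closest model with many rounds is *consistent* submodular maximization, which bounds the number of changes per update. Under insertions and deletions, Dütting et al. (2026) obtain the factor $\frac12-O(\varepsilon)$ with $O(\varepsilon^{-2})$ changes. Their algorithm is randomized, assumes an oblivious adversary, and discards elements that have not been deleted. For insertions only, see Dütting et al. (2024) and Fu et al. (2026).

Our algorithm uses the lexicographically optimal base of Fujishige (1980), which corresponds to the egalitarian solution of Dutta and Ray (1989). Our upper bounds adapt the symmetry-gap smoothing of Vondrák (2013) to a sequence of symmetries that are broken one at a time. They also use layers of decreasing size, as in Balkanski and Singer (2018), a hidden set of low value, as in Svitkina and Fleischer (2011), and the "perfect alignment" idea of Dütting et al. (2024).

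### 1.3. Brief outline.

Section 2 collects properties of egalitarian shares, and Section 3 analyzes the algorithm. Section 4 constructs hard instances, from which Section 5 derives the upper bounds. Two analytic proofs are given in the Appendix.

## 2. Egalitarian shares of a submodular function.

The value of a set can be divided among its elements as evenly as submodularity permits.

**Proposition 1.** *(Fujishige 1980) For every $S\subseteq I$, there is a unique vector $x\in\mathbb R^S$ such that $\sum_{i\in T}x_i\le f(T)$ for all $T\subseteq S$, with equality whenever $T=\{i\in S:x_i\le\theta\}$ for some $\theta\in\mathbb R$. It is nonnegative and is the minimum-norm point of the base polytope of $f$ restricted to $S$. It can be computed by polynomially many submodular function minimizations.*

By Schrijver (2000), this computation takes polynomial time.

**Definition 4.** *We call $\sigma(i,S):=x_i$ the **share** of $i$ in $S$. Further, let $L_\theta(S):=\{i\in S:\sigma(i,S)\le\theta\}$ and $f_\theta(T):=f(T)-\theta|T|$.*

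The shares in $S$ sum to $f(S)$. The following properties are standard, and we include the short proofs. We write $z^+:=\max\{z,0\}$.

**Lemma 1.** *Let $S\subseteq I$.*

1. *The minimum of $f_\theta$ over the subsets of $S$ is $-\sum_{i\in S}(\theta-\sigma(i,S))^+$. The set $L_\theta(S)$ is a minimizer and contains every minimizer.*
2. *If $i\in S'\subseteq S$, then $\sigma(i,S')\ge\sigma(i,S)$.*
3. *If $i\in S$ and $e\notin S$, then $\sigma(i,S\cup\{e\})\ge\min\{\sigma(i,S),\sigma(e,S\cup\{e\})\}$.*

*Proof.* For $T\subseteq S$, we have
$$f_\theta(T)\ge\sum_{i\in T}(\sigma(i,S)-\theta)\ge-\sum_{i\in S}(\theta-\sigma(i,S))^+.$$
Equality holds throughout for $T=L_\theta(S)$, and the second inequality is strict if $T\not\subseteq L_\theta(S)$. This proves part 1.

For part 2, let $A=L_\theta(S)$ and $A'=L_\theta(S')$. Submodularity and part 1 give
$$f_\theta(A\cup A')\le f_\theta(A)+f_\theta(A')-f_\theta(A\cap A')\le f_\theta(A).$$
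Hence $A'\subseteq A$ for every $\theta$, as required.

For part 3, suppose that $\theta:=\sigma(i,S\cup\{e\})<\sigma(e,S\cup\{e\})$. Then $L_\theta(S\cup\{e\})$ contains $i$, lies in $S$, and minimizes $f_\theta$ over the subsets of $S$. By part 1, $\sigma(i,S)\le\theta$. □

## 3. An approximation algorithm for MRSMC.

Algorithm 1 fills each vacancy with the element that would receive the largest share.

**Algorithm 1:**

Input: An instance $(I,f,k)$ of MRSMC.
Output: Solutions $S_0,S_1,\dots$

1. Set $S\leftarrow\emptyset$
2. **for** $t=0,1,2,\dots$ **do**
3. &emsp;Set $S\leftarrow S\cap I_t$
4. &emsp;**while** $|S|<\min\{k,|I_t|\}$ **do**
5. &emsp;&emsp;Choose $e^*\in\arg\max\{\sigma(e,S\cup\{e\}):e\in I_t\setminus S\}$
6. &emsp;&emsp;Set $S\leftarrow S\cup\{e^*\}$
7. &emsp;**output** $S_t\leftarrow S$

Since $|S_t|=\min\{k,|I_t|\}$ never increases, condition (2) holds. Each round takes polynomial time.

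**Example 1.** *Consider the coverage instance of Münch et al. (2025, Example 1) with $k\ge2$. One element $b$ covers $k^2$ points, elements $a_1,\dots,a_k$ partition these points evenly, and $k-1$ further elements each cover one new point. The classical greedy algorithm takes $b$ and the further elements, and it loses almost everything when $b$ is deleted. Algorithm 1 also takes $b$ first. For $i<k$, the element $a_i$ then has marginal gain $0$, but it has share $k$ in $\{b,a_1,\dots,a_i\}$. Thus, Algorithm 1 takes $k-1$ of the elements $a_i$.*

**Theorem 1.** *For every sequence of deletions and every round $t$, Algorithm 1 satisfies*
$$f(S_t)\ge\Big(1-\frac1{\sqrt3}\Big)\operatorname{opt}(I_t)\qquad\text{and}\qquad f(S_t)\ge\frac12\operatorname{opt}(I_t\setminus S_t).$$

To prove Theorem 1, fix $t$ and let $S=S_t$. If $|S|<k$, then $S=I_t$, and there is nothing to show. Otherwise, write $S=\{s_1,\dots,s_k\}$ in order of insertion. Let $B_j$ be the solution immediately before $s_j$ was inserted, and define
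$$\theta_j:=\sigma(s_j,B_j\cup\{s_j\}),\qquad x_j:=\sigma(s_j,S).$$
Elements leave the solution only by deletion. Therefore, $B_j\cap I_t=\{s_1,\dots,s_{j-1}\}$ and $|B_j\setminus S|\le k-j$.

The first lemma bounds the present shares without reference to any deleted element.

**Lemma 2.** *We have $x_i\ge\min\{\theta_i,\dots,\theta_k\}$ for all $i$.*

*Proof.* By Lemma 1(2), $\sigma(s_l,\{s_1,\dots,s_l\})\ge\theta_l$ for all $l$. Starting from $\{s_1,\dots,s_i\}$, add $s_{i+1},\dots,s_k$ one at a time and apply Lemma 1(3). □

The second lemma uses that every element still available outside $S$ was a candidate at all earlier insertions.

**Lemma 3.** *Let $O\subseteq I_t\setminus S$ with $|O|\le k$. For every $j$, we have $f(O)\le2k\theta_j$ and*
$$f(O|S)+\sum_{i>j}x_i\le(3k-2j)\,\theta_j.\tag{3}$$

*Proof.* Let $\theta=\theta_j$, $U=B_j\cup S\cup O$, and $A=L_\theta(U)$. Every $e\in O\cup\{s_j,\dots,s_k\}$ was a candidate in Line 5 when $s_j$ was chosen. By Lemma 1(2), $\sigma(e,U)\le\sigma(e,B_j\cup\{e\})\le\theta$. Hence
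$$O\cup\{s_j,\dots,s_k\}\subseteq A\qquad\text{and}\qquad|A\setminus S|\le2k-j.$$

By Lemma 1(1), $A$ minimizes $f_\theta$ over the subsets of $U$, which include the subsets of $S$. Thus,
$$f_\theta(A)\le-\sum_{i=1}^k(\theta-x_i)^+\le-\sum_{i\le j}(\theta-x_i)^+.$$
On the other hand, monotonicity and submodularity give $f(A)\ge f(A\cap S)+f(O|S)$, so
$$\begin{aligned}f_\theta(A)&\ge f(O|S)-(2k-j)\theta+\sum_{s_i\in A}(x_i-\theta)\\&\ge f(O|S)-(2k-j)\theta+\sum_{i>j}(x_i-\theta)-\sum_{i\le j}(\theta-x_i)^+.\end{aligned}$$
Comparing the two bounds yields (3).

In the same way, $A'=L_\theta(B_j\cup O)$ contains $O$. Since $f_\theta(A')\le f_\theta(\emptyset)=0$, we obtain $f(O)\le f(A')\le\theta|A'|\le2k\theta$. □

*Proof of Theorem 1.* By Lemma 2, $f(S)=\sum_ix_i\ge k\min_j\theta_j$. Together with Lemma 3, this proves the second claim.

For the first claim, let $O^*$ attain $\operatorname{opt}(I_t)$, and let $O=O^*\setminus S$ and $v=f(O|S)$. Define $W_k=v$ and, for $j=k,\dots,1$,
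$$y_j=\frac{W_j}{3k-2j},\qquad W_{j-1}=W_j+y_j.$$
Then $y_{j-1}=\frac{3k-2j+1}{3k-2j+2}\,y_j\le y_j$.

We show $\theta_j\ge y_j$ by downward induction. Suppose that $\theta_i\ge y_i$ for all $i>j$. By Lemma 2 and the monotonicity of $(y_i)$, we have $x_i\ge y_i$ for these $i$. Inequality (3) then gives $(3k-2j)\theta_j\ge v+\sum_{i>j}y_i=W_j$, which completes the induction.

Consequently, $x_i\ge y_i$ for all $i$, and
$$f(S)+v\ge W_0=v\prod_{l=0}^{k-1}\Big(1+\frac1{k+2l}\Big)\ge v\prod_{l=0}^{k-1}\sqrt{\frac{k+2l+2}{k+2l}}=\sqrt3\,v.$$
Hence $f(S)\ge(1-1/\sqrt3)(f(S)+v)$. Since $f(S)+v=f(S\cup O^*)\ge\operatorname{opt}(I_t)$, the claim follows. □

For every $D$ with $|D|\le w$, the value (1) is at most $\operatorname{opt}(I\setminus D)$. A single round therefore gives the following.

**Corollary 1.** *Algorithm 1 approximates* RSMC *within the factor $1-1/\sqrt3$ for every deletion parameter $w$, without knowing $w$.*

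## 4. A family of hard instances.

The adversary will repeatedly delete a hidden small fraction of the solution. Each deleted element takes away the *average* value of an element, whereas its replacement brings only the *marginal* gain. The value therefore decreases until these two quantities agree. The adversary then leaves a small part of the degraded solution in place for good and starts a new *stage* on the other positions.

### 4.1. The objective function.

Fix integers $N\ge2$ and $M\ge1$, and let $0<\eta<\frac14$. Put $p=1/N$ and $m=N^2$. There are $M$ stages of $m$ steps each. The symbols $o(\cdot)$ and $\Omega(\cdot)$ refer to $k\to\infty$ with $N,M,\eta$ fixed. In Sections 4 and 5, the constants in $O(\cdot)$ are absolute.

Given $C>0$ and $a_1,\dots,a_m\ge0$, define $V_0=0$ and
$$C-V_i=\big(C-(1-p)V_{i-1}\big)e^{-a_i/C}.\tag{4}$$
Let $u_j=(1-p)^{j-1}$. The *nominal masses* of stage $j$ are $a_1=u_j$ and $a_2=\dots=a_m=pu_j$. Set $c_{M+1}=1$ and, for $j=M,\dots,1$,
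$$C_j=\frac{c_{j+1}}{1-p},\qquad c_j=c_{j+1}+pV^{(j)}_m,\tag{5}$$
where $V^{(j)}$ solves (4) for $C_j$ and the nominal masses. Since (4) implies $V_i\le(1-p)V_{i-1}+a_i$, we have $0\le V^{(j)}_i\le u_j$. Hence $1\le c_j\le2$.

**Lemma 4.** *If $M=N^2$ and $N\to\infty$, then $u_{M+1}\to0$ and $c_1\to c^*=1.7632\ldots$, where $c^*\ln c^*=1$.*

The proof is given in Appendix A.1.

**Definition 5.** *Let $E$ be a set of $k^{2Mm+3}$ elements. Independently, each element passes through the **steps** $(1,1),\dots,(1,m),(2,1),\dots,(M,m)$ and stops at each step it reaches with probability $1-k^{-2}$. If it stops at $(j,i)$, it draws independent uniform **colors** $b=(b_i,\dots,b_m)$ from $\{1,\dots,N\}$ and receives the **label** $(j,i,b)$. Let $E_j$ be the set of elements that reach $(j,1)$, and let $E_{M+1}$ be the set of elements that never stop.*

Fix a stage $j$. An element of $E_j$ has *type* $(i,b)$ if its label is $(j,i,b)$, and type $\infty$ if it belongs to $E_{j+1}$. Let $\mathcal T$ be the set of types. For $x\in\mathbb R^{\mathcal T}$ and a uniformly random $\omega\in\{1,\dots,N\}^m$, define
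$$\ell_x(\omega)=\sum_{i=1}^mN^{m-i+1}x_{(i,(\omega_i,\dots,\omega_m))},$$
$$F_j(x)=C_j\,\mathbb E_\omega\Big[1-e^{-\ell_x(\omega)/C_j}\Big(1-\mathbf 1[\omega_m\ne1]\frac{x_\infty}{c_{j+1}}\Big)\Big].$$
The partial derivatives are
$$\begin{aligned}\partial_{(i,b)}F_j&=\mathbb E\Big[e^{-\ell_x/C_j}\Big(1-\mathbf 1[\omega_m\ne1]\frac{x_\infty}{c_{j+1}}\Big)\ \Big|\ (\omega_i,\dots,\omega_m)=b\Big],\\ \partial_\infty F_j&=\mathbb E\big[e^{-\ell_x/C_j}\ \big|\ \omega_m\ne1\big].\end{aligned}\tag{6}$$
For $x\ge0$ with $x_\infty\le c_{j+1}$, they lie in $[0,1]$, and all second partial derivatives are nonpositive.

The next lemma evaluates $F_j$ at the points that the adversary will enforce.

**Lemma 5.** *Let $V$ solve (4) for $C_j$ and arbitrary $a_1,\dots,a_m\ge0$, and fix $i$. Let $x_{(l,b)}=a_lN^{-(m-l+1)}$ if $l\le i$ and none of $b_l,\dots,b_{i-1}$ equals $1$. Otherwise, let $x_{(l,b)}=0$.*

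1. *If $x_\infty=0$, then $F_j(x)=V_i\le C_j(1-e^{-s_i/C_j})$, where $s_i=\sum_{l\le i}(1-p)^{i-l}a_l$.*
2. *If $i=m$ and we also set all coordinates with $b_m\ne1$ to zero, then $F_j(x)=pV_m+x_\infty$.*

*Proof.* In part 1, we have $\ell_x=\Lambda_i$, where $\Lambda_1=a_1$ and $\Lambda_{i+1}=\mathbf 1[\omega_i\ne1]\Lambda_i+a_{i+1}$. As $\Lambda_i$ is independent of $\omega_i$, the numbers $C_j(1-\mathbb Ee^{-\Lambda_i/C_j})$ satisfy (4). The inequality follows from $\mathbb E\Lambda_i=s_i$ and Jensen's inequality.

In part 2, we have $\ell_x=\mathbf 1[\omega_m=1]\Lambda_m$. The event $\omega_m=1$ contributes $pV_m$, and its complement contributes $(1-p)C_jx_\infty/c_{j+1}=x_\infty$. □

We now describe the symmetries of $F_j$.

**Definition 6.** *For $0\le r\le m$, partition $\mathcal T$ into **$r$-classes** as follows. The type $\infty$ and all types $(i,b)$ with $i>r$ form the **fresh** class. Two other types are in the same class if they agree in $i$ and in $b_i,\dots,b_r$.*

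*For $r<m$, the linear map $P_r$ on $\mathbb R^{\mathcal T}$ spreads the coordinate sum of the fresh class evenly over the types $(r+1,b)$, and the sum of every other class evenly over that class. Let $P_m$ be the identity.*

The matrices $P_r$ are nonnegative, have column sums $1$, and satisfy $P_rP_l=P_{\min\{r,l\}}$. Let $r<m$. At a point $P_rx$, the coordinate $\infty$ vanishes and $\ell$ depends only on $\omega_1,\dots,\omega_r$. By (6), the gradient at this point is constant on each $r$-class. Since $(P_{r+1}-P_r)z$ sums to zero on each $r$-class,
$$\nabla F_j(P_rx)^\top(P_{r+1}-P_r)z=0\qquad\text{for all }x,z.\tag{7}$$
This identity allows us to make all the symmetries locally exact at once, as proved in Appendix A.2.

**Lemma 6.** *Let $Q=[0,2/\eta]^{\mathcal T\setminus\{\infty\}}\times[0,c_{j+1}]$. There are $\delta>0$ and a smooth function $\tilde F_j\colon\mathbb R^{\mathcal T}\to\mathbb R$, both independent of $k$, with the following properties.*

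1. *$\tilde F_j(0)=0$, and $|\tilde F_j-F_j|\le\eta$ on $Q$.*
2. *On $Q$, the first partial derivatives of $\tilde F_j$ lie in $[0,1+\eta]$, and all second partial derivatives are nonpositive.*
3. *For every $r$, we have $\tilde F_j(x)=\tilde F_j(P_rx)$ whenever $\|x-P_rx\|\le\delta$.*

We combine the stages from the last to the first. Let $g_{M+1}(X)=\min\{1,|X|/k\}$ for $X\subseteq E_{M+1}$. For $j\le M$ and $X\subseteq E_j$, let $X_\tau$ be the set of elements of type $\tau$ in $X$. Define $x(X)\in Q$ by
$$x_\tau(X)=\min\{|X_\tau|/k,\,2/\eta\}\quad(\tau\ne\infty),\qquad x_\infty(X)=g_{j+1}(X\cap E_{j+1}),$$
and set
$$g_j(X)=\min\Big\{c_j,\ \frac{|X|}k,\ \eta+\eta\frac{|X|}k+(1-2\eta)\tilde F_j(x(X))\Big\}.\tag{8}$$
Finally, let $g=g_1$. Elements with the same label are interchangeable in $g$.

**Lemma 7.** *The function $g_j$ is normalized, monotone increasing, and submodular, with marginal gains at most $1/k$. It equals $|X|/k$ if $|X|\le\eta k$, and it equals $c_j$ if $|X|\ge2k/\eta$. For $j\le M$ and $|X|\le3k$,*
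$$g_j(X)=\min\{c_j,F_j(x(X))\}+O(\eta).\tag{9}$$

*Proof.* We use downward induction on $j$; the case $j=M+1$ is clear. Adding an element to $X$ increases one coordinate of $x(X)$, by an amount in $[0,1/k]$ that does not grow with $X$. By Lemma 6(2), the third term in (8) is therefore monotone increasing and submodular. Its marginal gains are at most $(\eta+(1-2\eta)(1+\eta))/k\le1/k$.

The minimum of two submodular functions with a monotone difference is submodular (Lovász 1983). We apply this to the last two terms in (8), and then to their minimum and the constant $c_j$.

The two exact values follow because $1\le c_j\le2$ and the third term is at least $\eta+\eta|X|/k$. Equation (9) follows from Lemma 6(1) and $F_j(x(X))\le\sum_\tau x_\tau(X)\le|X|/k$. □

### 4.2. The adversary.

**Definition 7.** *The **information of step $(j,i)$** consists of the set $E_j$, the labels of all elements outside $E_j$, and the $(i-1)$-class of the type of each element of $E_j$.*

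The information of a step determines that of all earlier steps. With high probability, a query reveals nothing more.

**Lemma 8.** *For every step and every $X\subseteq E$, there is a number $\hat g(X)$ that depends only on $X$ and the information of the step, such that $g(X)=\hat g(X)$ with probability $1-e^{-\Omega(k)}$, conditionally on this information.*

*Proof.* Consider step $(j,i)$ and let $r=i-1$. Given the information, $g(X)$ is determined by $g_j(X\cap E_j)$. It therefore suffices to predict $g_j(X)$ for $X\subseteq E_j$. If $|X|\ge2k/\eta$, this value is $c_j$.

Otherwise, let $y=(|X_\tau|/k)_{\tau\in\mathcal T}$. The information determines $P_ry$, and the types of the elements are conditionally independent. An element in the fresh class has, with probability $1-k^{-2}$, a uniform type of the form $(r+1,b)$. Every other element has a uniform type in its class. Hence $\mathbb Ey=P_ry+o(1)$.

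By Hoeffding's inequality, $\|y-P_ry\|\le\min\{\delta,\eta\}$ with probability $1-e^{-\Omega(k)}$. In that case $y_\infty\le\eta$, so $x(X)=y$ by Lemma 7. Lemma 6(3) gives $\tilde F_j(x(X))=\tilde F_j(P_ry)$, which determines $g_j(X)$. □

The adversary goes through the steps in order.

**Definition 8.** *Given the current solution $S$, the adversary **closes** step $(j,i)$ by deleting, in one round,*

- *all elements outside $S$ that stop at $(j,i)$, and*
- *all elements of $S$ that stop at one of $(j,1),\dots,(j,i)$ and satisfy $b_i=1$ (if $i<m$) or $b_m\ne1$ (if $i=m$).*

*The **batch** of the step consists of the elements of $S\cap E$ added since the previous closing, or since the start for step $(1,1)$. Its **mass** $a_{j,i}$ is its cardinality divided by $k$.*

We analyze *simulated runs*, in which queries are answered using the function $\hat g$ of the current step. A simulated run is stopped if the algorithm exceeds its query bound or makes an illegal move. Our simulated runs will have the following property:

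$(*)$ Everything that happens before a step is closed is determined by the information of that step and by random choices independent of the labels.

**Lemma 9.** *In a simulated run with property $(*)$ and polynomially many queries, the following statements hold with probability $1-o(1)$.*

1. *We have $g(X)=\hat g(X)$ at every evaluation of $\hat g$.*
2. *For every step $(j,i)$, all elements of its batch stop at $(j,i)$, and each color vector occurs on $(a_{j,i}N^{-(m-i+1)}+o(1))k$ of them.*

*Proof.* By $(*)$, Lemma 8 applies to each query. Since $|E|$ is polynomial in $k$, a union bound proves part 1.

Every element that stops before $(j,i)$ has been chosen or deleted before this step begins. Hence, the batch consists of at most $k$ elements that reach $(j,i)$. By $(*)$, their further behavior is independent of their selection. They all stop at $(j,i)$ with probability at least $1-1/k$, and Hoeffding's inequality applies to their colors. The number of steps is constant, so part 2 follows. □

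## 5. Upper bounds on the approximation factor.

In both proofs, the instance is random. A guarantee that holds for every instance also holds on average, so it suffices to compare expectations over the instance.

### 5.1. MRSMC with free refills.

With free refills, the threshold argument familiar from streaming algorithms (Badanidiyuru et al. 2014) gives the factor $\frac12$. In each round, keep adding an element of maximum marginal gain while $|S|<k$ and this gain exceeds $f(S)/k$.

If $|S_t|<k$, then $\operatorname{opt}(I_t)\le2f(S_t)$ by submodularity. Otherwise, each element of $S_t$ was added to some set $B$ with a gain $\gamma$ satisfying $\operatorname{opt}(I_t)\le f(B)+k\gamma<2k\gamma$. Its gain relative to the older elements of $S_t$ is at least $\gamma$. Summing over the $k$ elements again gives $f(S_t)\ge\operatorname{opt}(I_t)/2$.

We show that this factor cannot be improved.

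**Theorem 2.** *No polynomial-query algorithm for* MRSMC *with free refills has an approximation factor greater than $\frac12$. This remains true if $\operatorname{opt}(I_t)$ is replaced by $\operatorname{opt}(I_t\setminus S_t)$.*

In particular, the second guarantee of Theorem 1 is optimal.

*Proof.* Let $M=1$, $I=E$, $f=g$, and $C=C_1=1/(1-p)$. The adversary closes one step per round. The simulated run has property $(*)$, so we may assume the conclusions of Lemma 9. In particular, the simulated and the real run coincide.

With probability $1-o(1)$, there is a set $O\subseteq E_2$ with $|O|=k$. None of its elements is chosen or deleted before the last closing, and $g(O)\ge1-O(\eta)$ by (9).

Let $a_i=a_{1,i}$, and define $V_i$ and $s_i$ as in Lemma 5. Up to $o(1)$, the vector $x(S_{i-1})$ is the vector of Lemma 5(1). Therefore,
$$g(S_{i-1})\le V_i+O(\eta)+o(1)\qquad\text{and}\qquad s_i\le1+o(1).$$
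It follows that $\sum_ia_i=s_m+p\sum_{i<m}s_i\le1+pm+o(1)$. For large $k$, Lemma 5(1) also gives $z_i:=V_i/(C-V_i)\le e^{s_i/C}-1\le2$.

Taking logarithms in (4) and summing, we obtain
$$\frac1C\sum_{i=1}^ma_i=\ln\frac C{C-V_m}+\sum_{i<m}\ln(1+pz_i)\ge\sum_{i<m}(pz_i-2p^2).$$
Since $m=p^{-2}$, the average of $z_1,\dots,z_{m-1}$ is at most $1+O(p)$. The function $z\mapsto z/(1+z)$ is increasing and concave, so the average of the values $V_i=Cz_i/(1+z_i)$ is at most $\frac12+O(p)$.

Thus, some round $t$ satisfies $\mathbb E[g(S_t)]\le\frac12+O(p+\eta)+o(1)$, while $\mathbb E[\operatorname{opt}(I_t\setminus S_t)]\ge1-O(\eta)-o(1)$. Choosing $p$ and $\eta$ small proves the claim. □

### 5.2. MRSMC with one replacement per deletion.

**Theorem 3.** *No polynomial-query algorithm for* MRSMC *has an approximation factor greater than $1-1/c^*=0.4328\ldots$.*

To prove Theorem 3, we add a hidden set of $o(k)$ elements that duplicates everything the algorithm retains. This set is fixed before the algorithm makes its random choices. The adversary therefore rejects all choices except those of certain secretly *marked* elements.

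Let $M=N^2$. Call a label $\tau=(j,i,b)$ *lasting* if $b_m=1$ and none of $b_i,\dots,b_{m-1}$ equals $1$. These are the labels that survive all closings. Let $\mu_\tau$ be the nominal mass of step $(j,i)$ multiplied by $N^{-(m-i+1)}$. The numbers $\mu_\tau$ sum to $\sum_jpu_j\le1$. Define the *quota* $q_\tau=\lceil(\mu_\tau+\eta')k\rceil$, where $\eta'$ is $\eta$ divided by the number of lasting labels.

Mark each element of $E$ independently with probability $1/k$. Let $J$ be the set of marked elements with lasting labels. For $X\subseteq E$, obtain $X^-$ by discarding, for each lasting label $\tau$, the marked elements of that label in excess of $q_\tau$. Put $g'(X)=g(X^-)$, which does not depend on the choice of the discarded elements.

Let $H$ consist of $\lceil k^{3/4}\rceil$ new elements, and let $K$ be a uniformly random subset of $H$ of cardinality $\rho=\lceil\sqrt k\rceil$. On $I=E\cup H$, define, for $X\subseteq E$ and $A\subseteq H$,
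$$f(X\cup A)=\min\Big\{3,\ \ g'(X)+\frac{3|A|}\rho,\ \ g'(X\cup J)+\eta+\frac{3|A\setminus K|}\rho\Big\}.\tag{10}$$

**Lemma 10.** *The functions $g'$ and $f$ are normalized, monotone increasing, and submodular, and the marginal gains of $g'$ are at most $1/k$. With probability $1-o(1)$, there is a set $O$ of $k-\rho$ marked elements of $E_{M+1}$, and*
$$g'(J)\le c_1-1+O(M\eta),\qquad f(O\cup K)\ge c_1-O(M\eta).$$

*Proof.* The gain of $e\notin X$ under $g'$ is zero if $e$ is marked and $X$ fills the quota of its label. Otherwise, it is $g(\{e\}|X^-)$. For $X\subseteq Y$, we can choose $X^-\subseteq Y^-$, so the claims on $g'$ follow from Lemma 7.

The minimum of the last two terms in (10) is the minimum over $z\in\{0,1\}$ of
$$g'(X\cup J_z)+\eta z+\frac3\rho\big(|A|-z|A\cap K|\big),\qquad J_0=\emptyset,\quad J_1=J.$$
Each summand is jointly submodular in $(X,A,z)$, and minimizing over one coordinate preserves submodularity. The minimum is monotone increasing in $(X,A)$, so truncating it at $3$ preserves submodularity as well. Clearly, $f(\emptyset)=0$.

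The expected number of marked elements in $E_{M+1}$, and of each label, is $\Omega(k^2)$. Thus, with probability $1-o(1)$, the set $O$ exists and $J$ fills all quotas. Let $Z$ be $J^-$ or $J^-\cup O$, so that $|Z|\le3k$. By (9), Lemma 5(2), and (5),
$$g_j(Z\cap E_j)=\min\{c_j,\ c_j-c_{j+1}+g_{j+1}(Z\cap E_{j+1})\}+O(\eta).$$
We iterate this equation, starting from $g_{M+1}(\emptyset)=0$ and $g_{M+1}(O)=1-o(1)$, respectively. This gives $g'(J)\le c_1-1+O(M\eta)$ and $g'(J\cup O)\ge c_1-O(M\eta)$. The bound on $f(O\cup K)$ now follows from (10) and $c_1\le2$. □

*Proof of Theorem 3.* We may assume that $|S_t|=\min\{k,|I_t|\}$ for all $t$. Indeed, we can run any algorithm and fill its vacancies by a fixed rule. This maintains a superset of its solution and respects (2).

The adversary acts as follows in each step. As long as the solution contains unmarked elements of $E$, it deletes exactly these elements. Once there are none, it closes the step. When it closes the last step $(M,m)$, it also deletes $H\setminus K$. Afterwards, it deletes nothing.

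This takes at most $n+Mm$ rounds. No element of $O\cup K$ is ever deleted. Hence, the solution always has $k$ elements, and
$$\operatorname{opt}(I_t)\ge c_1-O(M\eta)\qquad\text{for all }t.\tag{11}$$

Consider the simulated run in which, until the last closing, a query $X\cup A$ is answered by
$$\min\{3,\ \hat g(X)+3|A|/\rho\}.\tag{12}$$
The marks are independent of the labels, so $(*)$ holds, and we may assume the conclusions of Lemma 9.

**The masses.** Before each closing, the solution contains $k-o(k)$ elements of $E$. Suppose that $(u_j+o(1))k$ of them stop in the current stage $j$, as is the case in step $(1,1)$. By Lemma 9(2), closing $(j,i)$ with $i<m$ frees $(pu_j+o(1))k$ positions. Closing $(j,m)$ frees $((1-p)u_j+o(1))k=(u_{j+1}+o(1))k$ positions. By induction, every batch has its nominal mass up to $o(1)$.

Every marked element that is chosen before the last closing belongs to a batch. Hence, at most $(\mu_\tau+o(1))k$ of these elements have a given lasting label $\tau$.

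**The answers.** Fix a query $X\cup A$ of the simulated run. The set $K$ and the marks of the elements never chosen so far are independent of the history. We claim that $g'(X)=g(X)$ outside an event of probability $e^{-\Omega(k)}$.

Case 1: The set $X$ contains at least $4k/\eta$ elements never chosen so far. With probability $1-e^{-\Omega(k)}$, at least $2k/\eta$ of them are unmarked. Then $g'(X)=c_1=g(X)$ by Lemma 7.

Case 2: The set $X$ contains fewer such elements. With probability $1-e^{-\Omega(k)}$, at most $\eta'k/2$ of them are marked. Then no quota is exceeded, and $X^-=X$.

Next, consider $A$. If $|A|\ge2\rho$, then (10) and (12) both equal $3$. Otherwise, $\mathbb E|A\cap K|=o(\rho)$. By Hoeffding's inequality for sampling without replacement, $|A\cap K|\le\eta\rho/3$ with probability $1-e^{-\Omega(\rho)}$. In that case, the third term in (10) is at least the second.

Combining these facts with Lemma 9(1) and a union bound over all queries, we see that (10) and (12) agree on every query with probability $1-o(1)$. The simulated and the real run then coincide up to the last closing.

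**The final value.** After the last closing, the surviving part of the solution lies in $J\cup K$. The algorithm adds at most $(u_{M+1}+o(1))k$ elements, none of them from $H\setminus K$. By the third term in (10) and Lemma 10, the solution in round $t=n+Mm$ satisfies
$$f(S_t)\le g'(J)+u_{M+1}+\eta+o(1)\le c_1-1+u_{M+1}+O(M\eta).$$
This bound and (11) hold with probability $1-o(1)$, and $f\le3$. Letting $k\to\infty$ and then $\eta\to0$ shows that the approximation factor is at most $(c_1-1+u_{M+1})/c_1$. By Lemma 4, this tends to $1-1/c^*$ as $N\to\infty$. □

## 6. Conclusion.

One replacement per deleted element suffices to keep a committed solution within a constant factor of the optimum, for every monotone submodular function and any number of rounds. The best factor achievable with polynomially many queries lies between $0.4226$ and $0.4329$. With free refills, it is exactly $\frac12$.

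The exact constant for MRSMC remains open. Our upper bounds also rely on the query bound and on an adversary who sees the solution. It would be interesting to determine the best factor without either assumption.

## References

Badanidiyuru, A., B. Mirzasoleiman, A. Karbasi, and A. Krause (2014). "Streaming submodular maximization: Massive data summarization on the fly." In: *Proceedings of KDD 2014*, pp. 671–680.

Balkanski, E. and Y. Singer (2018). "The adaptive complexity of maximizing a submodular function." In: *Proceedings of STOC 2018*, pp. 1138–1151.

Bogunovic, I., S. Mitrović, J. Scarlett, and V. Cevher (2017). "Robust submodular maximization: A non-uniform partitioning approach." In: *Proceedings of ICML 2017*, pp. 508–516.

Dutta, B. and D. Ray (1989). "A concept of egalitarianism under participation constraints." In: *Econometrica* 57.3, pp. 615–635.

Dütting, P., F. Fusco, S. Lattanzi, A. Norouzi-Fard, O. Svensson, and M. Zadimoghaddam (2024). "The cost of consistency: Submodular maximization with constant recourse." In: *Preprint arXiv:2412.02492*.

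– (2026). "A general framework for dynamic consistent submodular maximization." In: *Preprint arXiv:2606.04946*.

Fu, S., Q. Zhang, and D. Tao (2026). "A sharp barrier of consistent submodular maximization: Any improvement over $2-\sqrt2$ entails exponential queries or linear recourse." In: *Preprint arXiv:2609.09986*.

Fujishige, S. (1980). "Lexicographically optimal base of a polymatroid with respect to a weight vector." In: *Mathematics of Operations Research* 5.2, pp. 186–196.

Hommelsheim, F., N. Megow, K. Muluk, and B. Peis (2023). "Recoverable robust optimization with commitment." In: *Preprint arXiv:2306.08546*.

Liebchen, C., M. Lübbecke, R. Möhring, and S. Stiller (2009). "The concept of recoverable robustness, linear programming recovery, and railway applications." In: *Robust and Online Large-Scale Optimization*. Springer, pp. 1–27.

Lovász, L. (1983). "Submodular functions and convexity." In: *Mathematical Programming: The State of the Art*. Springer, pp. 235–257.

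Münch, S., S. Raach, and S. de Vries (2025). "Recoverable robust cardinality constrained maximization with commitment of a submodular function." Expanded version, *Optimization Online*. Conference version in: *IWOCA 2025*, LNCS 15885, pp. 376–390.

Nemhauser, G. L., L. A. Wolsey, and M. L. Fisher (1978). "An analysis of approximations for maximizing submodular set functions-I." In: *Mathematical Programming* 14, pp. 265–294.

Orlin, J. B., A. S. Schulz, and R. Udwani (2018). "Robust monotone submodular function maximization." In: *Mathematical Programming* 172, pp. 505–537.

Schrijver, A. (2000). "A combinatorial algorithm minimizing submodular functions in strongly polynomial time." In: *Journal of Combinatorial Theory, Series B* 80.2, pp. 346–355.

Svitkina, Z. and L. Fleischer (2011). "Submodular approximation: Sampling-based algorithms and lower bounds." In: *SIAM Journal on Computing* 40.6, pp. 1715–1737.

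Vondrák, J. (2013). "Symmetry and approximability of submodular maximization problems." In: *SIAM Journal on Computing* 42.1, pp. 265–304.

## A. Appendix: Omitted Proofs.

### A.1. Proof of Lemma 4.

*Proof.* We have $u_{M+1}=(1-1/N)^{N^2}\le e^{-N}$. Fix $j$, and write $u=u_j$ and $C=C_j$. For $i\ge2$, recursion (4) applies an affine map with slope in $[0,1-p]$ and fixed point
$$V^*=C\,\frac{e^{pu/C}-1}{e^{pu/C}-1+p}=(1+O(p))\frac{uC}{u+C}.$$
Both $V_1^{(j)}$ and $V^*$ are $O(u)$, so $|V^{(j)}_m-V^*|=O((1-p)^{m-1}u)=O(pu)$. Since $pu_j=u_j-u_{j+1}$, Equation (5) gives
$$c_j-c_{j+1}=(u_j-u_{j+1})\Big(\frac{c_{j+1}}{c_{j+1}+u_{j+1}}+O(p)\Big).$$

The function $h(u,c)=\ln c-u/c$ satisfies $\partial_uh+\frac c{c+u}\partial_ch=0$. Its first and second derivatives are bounded on $[0,1]\times[1,2]$. By Taylor's theorem,
$$h(u_j,c_j)-h(u_{j+1},c_{j+1})=O(p)(u_j-u_{j+1}).$$
Summing over $j$ yields $\ln c_1-1/c_1=-u_{M+1}+O(p)\to0$. The function $c\mapsto\ln c-1/c$ is continuous and strictly increasing with zero $c^*$, so $c_1\to c^*$. □

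### A.2. Proof of Lemma 6.

*Proof.* In this proof, the constants in $O(\cdot)$ may depend on $F_j$, $Q$, and the maps $P_r$. Let $G_r=F_j\circ P_r$. The matrix $P_r$ is nonnegative with column sums $1$, and it maps $Q$ into $\{x\ge0:x_\infty\le c_{j+1}\}$. Hence, on $Q$, the first partial derivatives of $G_r$ lie in $[0,1]$, and its second partial derivatives are nonpositive.

We show by induction on $r$ that, for every $\varepsilon>0$, there are a smooth function $\Phi$ and $\delta>0$ such that:

(a) $\Phi(0)=0$, $\Phi=\Phi\circ P_r$, and $\Phi(x)=\Phi(P_lx)$ whenever $l<r$ and $\|x-P_lx\|\le\delta$.

(b) On $Q$, the function $\Phi-G_r$ and its first partial derivatives have absolute value at most $\varepsilon$, and all second partial derivatives of $\Phi$ are at most $\varepsilon$.

For $r=0$, take $\Phi=G_0$. For the step from $r$ to $r+1$, let $d(x)=\|(P_{r+1}-P_r)x\|^2$. By (7) and Taylor's theorem, we have on $Q$
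$$G_{r+1}-G_r=O(d),\qquad\nabla(G_{r+1}-G_r)=P_{r+1}^\top\big(\nabla F_j(P_{r+1}x)-\nabla F_j(P_rx)\big)=O(\sqrt d).$$

Fix a smooth function $\psi\colon\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $0<\xi<1$, define
$$\chi(x)=\psi\big(1+\xi\ln(d(x)/\xi)\big),$$
with $\chi(x)=0$ if $d(x)=0$. This function is smooth. It equals $1$ where $d\ge\xi$, and it equals $0$ where $d\le\xi_0:=\xi e^{-1/\xi}$. Its first and second partial derivatives are $O(\xi/\sqrt d)$ and $O(\xi/d)$, respectively.

Let $\Phi$ satisfy (a) and (b) for $r$ with precision $\xi_0$. Put $\Delta=G_{r+1}-\Phi$ and
$$\Phi'=\Phi+\chi\Delta=(1-\chi)\Phi+\chi G_{r+1}.$$
On $Q$, we have $\Delta=O(d+\xi_0)$ and $\nabla\Delta=O(\sqrt d+\xi_0)$. The derivatives of $\chi$ vanish unless $\xi_0\le d\le\xi$, and in this range $\Delta=O(d)$ and $\nabla\Delta=O(\sqrt d)$. By the product rule, for all types $\tau,\tau'$,
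$$\partial_\tau\partial_{\tau'}\Phi'=(1-\chi)\,\partial_\tau\partial_{\tau'}\Phi+\chi\,\partial_\tau\partial_{\tau'}G_{r+1}+O(\xi)\le O(\xi).$$
The difference $\Phi'-G_{r+1}=-(1-\chi)\Delta$ vanishes where $d\ge\xi$. Elsewhere on $Q$, this difference and its gradient are $O(\sqrt\xi)$. Thus, $\Phi'$ satisfies (b) for $r+1$ if $\xi$ is small enough.

The functions $\Phi$, $G_{r+1}$, and $d$ are invariant under $P_{r+1}$, and hence so is $\Phi'$. For $l\le r$, we have $d(P_lx)=0$ and $d(x)=d(x-P_lx)$. If $\|x-P_lx\|$ is small enough, then $\chi$ vanishes at both $x$ and $P_lx$, and
$$\Phi'(x)=\Phi(x)=\Phi(P_lx)=\Phi'(P_lx).$$
Since also $\Phi'(0)=0$, property (a) holds, and the induction is complete.

Finally, take $\Phi$ for $r=m$, where $G_m=F_j$. Let $s(x)=\sum_\tau x_\tau$ and $\bar s=\max_Qs$, and define
$$\tilde F_j=\Phi+\varepsilon\Big((\bar s+1)s-\frac{s^2}2\Big).$$
The added term vanishes at $0$ and is invariant under every $P_r$. On $Q$, its first partial derivatives lie in $[\varepsilon,(\bar s+1)\varepsilon]$, and all its second partial derivatives equal $-\varepsilon$. For sufficiently small $\varepsilon$, the function $\tilde F_j$ therefore has all three properties. □
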